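\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\title{\LARGE \bf A Short Proof of the Acceleration Theorem\\
for Average Consensus with Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of a theorem of
Moradian and Kia on Laplacian average consensus over a connected undirected
graph, in which the disagreement feedback has a current part of weight $1-k$
and a delayed part of weight $k$. The theorem identifies the delays that
raise the rate of convergence and locates the best one. Our proof never
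differentiates a characteristic root. It rests on one observation: along the
arc that carries the rescaled rightmost root, the modulus increases while
the modulus minus the real part decreases. The same observation shows that
the last clause of the theorem, which equates two modal rates at the best
delay, needs a correction. This equation holds on every such graph with at
least three nodes if $k\geq 1/(1+\ee^2)$, and it fails on some graph for
each smaller positive $k$. We prove a corrected statement that covers all
$k>0$.
\end{abstract}

\section{Introduction}
In the average consensus problem, agents that communicate only with their
neighbors must agree on the mean of their reference signals. The Laplacian
algorithm solves this problem for constant signals~\cite{OFM}, and a variant
of it tracks the mean of time-varying signals~\cite{SOM}. Over a connected
undirected graph, both converge at a rate proportional to the smallest
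positive Laplacian eigenvalue.

This rate can be improved by feeding back outdated states. Cao and
Ren~\cite{CR} showed this when half of the feedback is delayed; see
also~\cite{MCR}. Qiao and Sipahi~\cite{QS} and Moradian and Kia~\cite{MK18}
analyzed the case in which all of it is delayed. Moradian and Kia~\cite{MK}
then allowed the delayed part to have any real weight $k$. Their main
result, \cite[Theorem~IV.2]{MK}, says that delay slows the algorithm when
$k<0$. For $k>0$, it gives the exact range of accelerating delays, an
interval that contains the best delay, and an equation for that delay.

The proof in~\cite{MK} is the only one we know of for general $k$. It passes
through a seven-part lemma on a delay gain function and a theorem on scalar
systems, and it quotes results on the critical delay and on the branches of
the Lambert $W$ function. Its central step differentiates the real part of a
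complex value of $W$ and determines the sign of the resulting trigonometric
expression. The treatment of $k=1$ in~\cite{MK18} also rests on the
derivative of a gain function.

In this paper, we replace that analysis by two comparisons. While the
rightmost root of a mode is real, the characteristic equation determines the
delay from the rate, so the rate is monotone. Once the root is complex, the
normalized delay $\theta$, rate $r\geq0$ and phase $u\in(0,\pi)$ satisfy
\[
k\theta\ee^{r\theta}=\frac{u}{\sin u},\qquad
\theta\,(k\ee^{r\theta}+r+k-1)=u\cot\frac u2 .
\]
If $\theta$ grew and $r$ did not fall, the first equation would make $u$
increase and the second would make it decrease. Hence the rate falls. For
the network, it then suffices to follow the slowest mode until it peaks or
another mode meets it.

The first of these two alternatives is overlooked in~\cite{MK}, and as a
result the equation given there for the best delay can have no solution. We
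show that, among graphs with at least three nodes, this can happen exactly
when $0<k<1/(1+\ee^2)$, and we find the best delay in that case too. We
prove all the other assertions of the theorem for every $k\neq0$, subject to
the clarifications in Remark~\ref{rem:compare}. The results of~\cite{MK} on
tracking error and control effort are not treated here.

Several ingredients are known, although we prove each one that we use. The
arc $-u\cot u+\ii u$ is classical~\cite{Hayes,Corless} and also appears
in~\cite{MK}. Nishiguchi~\cite{Nish} uses the monotonicity of $u\cot u$ to
rederive the stability region of Hayes~\cite{Hayes}. The dominance of the
principal branch of $W$ is proved by Shinozaki and Mori~\cite{SM}, and the
critical delay can be found in~\cite{Nic}. The reduction of all modes to one
scalar function, and the comparison~\eqref{eq:higher} below, come
from~\cite{MK}.

\emph{Organization}: Section~\ref{sec:prelim} fixes notation and locates the
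rightmost root. Section~\ref{sec:problem} defines the rates and delays of
interest. Section~\ref{sec:main} states and proves the theorem,
Section~\ref{sec:example} works out a counterexample to the uncorrected
clause, and Section~\ref{sec:conclusion} concludes. The appendices state and
prove the scalar lemma.

\section{Notations and Preliminaries}\label{sec:prelim}
Throughout, the graph is connected and undirected, with $N\geq2$ nodes and
positive edge weights. Its Laplacian $\mathbf{L}$ is symmetric, with
eigenvalues $0=\lambda_1<\lambda_2\leq\cdots\leq\lambda_N$.

We use three functions on $[0,\pi)$, each extended to $u=0$ by continuity.
The function $u/\sin u$ increases strictly from $1$ to $\infty$, because
$\sin u>u\cos u$ on $(0,\pi)$. The function $u\cot u$ decreases strictly
from $1$ to $-\infty$, because $\sin u\cos u<u$. Consequently $u\cot(u/2)$
decreases strictly from $2$, and it stays positive. Let
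\[
\Gamma=[-1,\infty)\cup\{-u\cot u+\ii u \mid 0<u<\pi\}.
\]
The next lemma describes the principal branch $W_0$ of the Lambert function
on the real line.

\begin{lem}[Rightmost solution of $w\ee^w=z$, cf.~\cite{Corless,SM}]
\label{lem:W}
For each real $z$, the equation $w\ee^w=z$ has exactly one solution $W_0(z)$
in $\Gamma$. This solution is continuous in $z$, and it is real if and only
if $z\geq-1/\ee$. No complex solution has a larger real part.
\end{lem}
\begin{proof}
For $w=v+\ii u$ with $u\neq0$, the number $w\ee^w$ is real exactly when
$\sin u\neq0$ and $v=-u\cot u$. In that case
\begin{equation}\label{eq:arc}
w\ee^w=-\frac{u}{\sin u}\,\ee^{-u\cot u}.
\end{equation}
On $(0,\pi)$ this decreases strictly from $-1/\ee$ to $-\infty$. On
$[-1,\infty)$, $w\ee^w$ increases strictly from $-1/\ee$ to $\infty$. This
proves all but the last claim.

Let $w=v+\ii u=W_0(z)$, and suppose that $w'=v'+\ii u'$ is a solution with
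$v'>v\geq-1$. Then $z\neq0$. Also $w'\notin\Gamma$, so $w'$ is not real, and
by conjugation we may take $u'>0$. We have $|w'|=|z|\ee^{-v'}<|w|$. This
excludes $z>0$, for which $|w|=v<v'$. Hence $z<0$, and \eqref{eq:arc} gives
$\sin u'>0$. Moreover,
\[
u'^2<u^2+v^2-v'^2\leq u^2+1<(2\pi)^2 .
\]
Thus $u'<\pi$ and $w'\in\Gamma$, a contradiction.
\end{proof}

\section{Problem Definition}\label{sec:problem}
Fix a gain $\alpha>0$ and a split factor $k\neq0$, and write $b=1-k$. For a
delay $\tau\geq0$ and a vector $\mathbf{r}$ of reference signals, the
algorithm of~\cite{MK} is
\begin{equation}\label{eq:alg}
\dot{\mathbf{x}}(t)=-\alpha b\,\mathbf{L}\mathbf{x}(t)
-\alpha k\,\mathbf{L}\mathbf{x}(t-\tau)+\dot{\mathbf{r}}(t).
\end{equation}
Put $\mu_i=\alpha\lambda_i$. In an eigenbasis of $\mathbf{L}$, the
zero-input disagreement dynamics split into the modes $i=2,\dots,N$, with
characteristic equations
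\begin{equation}\label{eq:char}
s+b\mu_i+k\mu_i\ee^{-s\tau}=0 .
\end{equation}
The rate $\rho_{\tau,i}$ of mode $i$ is minus the largest real part of a
root of~\eqref{eq:char}. The rate of convergence of~\eqref{eq:alg} is
$\rho_\tau=\min_{i\geq2}\rho_{\tau,i}$. In particular, $\rho_0=\mu_2$.

For $\tau>0$, the substitutions $\theta=\mu_i\tau$ and $w=\tau(s+b\mu_i)$
turn~\eqref{eq:char} into $w\ee^w=-c(\theta)$, where
$c(\theta)=k\theta\ee^{b\theta}$. From now on let $w=W_0(-c(\theta))$.
Lemma~\ref{lem:W} gives
\begin{equation}\label{eq:scale}
\rho_{\tau,i}=\mu_iR(\mu_i\tau),
\end{equation}
where the \emph{normalized rate} $R$ is
\begin{equation}\label{eq:R}
R(\theta)=b-\frac{\re w}{\theta}=b+k\re\ee^{b\theta-w}.
\end{equation}
This is the rate specified in~\cite[(15) and (21)]{MK}. The last expression
extends $R$ continuously to $[0,\infty)$ with $R(0)=1$,
so~\eqref{eq:scale} also holds at $\tau=0$.

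Now let $k>0$. On $[0,1/k]$ we have $1+b\theta>0$, so $c$ increases strictly
there, from $0$ to $\ee^{1/k-1}>1/\ee$. Let $\theta^\star\in(0,1/k)$ be the
point with $c(\theta^\star)=1/\ee$, and put $\nu=b\theta^\star$. Then
$\nu>-1$ and $\nu\ee^\nu=b/(k\ee)$. It follows that
\begin{equation}\label{eq:taustar}
\tau_i^\star:=\frac{\theta^\star}{\mu_i}
=\frac{1}{\alpha(1-k)\lambda_i}\,W_0\Big(\frac{1-k}{k\ee}\Big)
\end{equation}
for $k\neq1$, while $\tau_i^\star=1/(\ee\mu_i)$ for $k=1$. It also follows
that
\begin{equation}\label{eq:k0}
\nu\leq1\quad\Longleftrightarrow\quad k\geq k_0:=\frac1{1+\ee^2}
\approx0.119 .
\end{equation}
We set $\bar\theta=\infty$ if $k\leq1/2$, and
\[
\bar\theta=\frac{\arccos(1-1/k)}{\sqrt{2k-1}}\quad\text{if }k>1/2 .
\]
By Lemma~\ref{lem:R}(d) in the appendix, $\bar\tau=\bar\theta/\mu_N$ is the
critical delay: $\rho_\tau>0$ exactly when $\tau<\bar\tau$. Finally,
$\tilde\tau_i$ and $\hat\tau_i$ denote the positive solutions of
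$\rho_{\tau,i}=\mu_i$ and $\rho_{\tau,i}=\rho_0$, respectively, and
$\hat\tau=\min_{i\geq2}\hat\tau_i$. Our objective is to describe
$\tau\mapsto\rho_\tau$ in terms of these delays.

\section{Rate of Convergence Under Outdated Feedback}\label{sec:main}
In this section, we deduce the behavior of the network from the shape of
$R$, which is given by Lemma~\ref{lem:R}. For $k>0$, let
\begin{align*}
J&=[\tau_N^\star,\min\{\tau_2^\star,\hat\tau\}],\\
S&=\{\tau\in J\mid \rho_{\tau,2}=\min\nolimits_{i\geq3}\rho_{\tau,i}\},
\end{align*}
with $S=\emptyset$ if $N=2$.

\begin{thm}[Accelerating delays and the best delay]\label{thm:main}
For algorithm~\eqref{eq:alg} over a connected undirected graph, the
following statements hold.
\begin{itemize}
\item[(a)] If $k<0$, then $\rho_\tau$ decreases strictly on $[0,\infty)$.
\item[(b)] If $k>0$, then each $\tilde\tau_i$ and $\hat\tau_i$ exists and is
unique, and $\rho_\tau>\rho_0$ if and only if $0<\tau<\hat\tau$. Moreover,
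$\tilde\tau_N\leq\hat\tau\leq\tilde\tau_2$ and $\hat\tau<\bar\tau$.
\item[(c)] If $k>0$, then $\rho_\tau$ has a unique maximizer $\tau^\star$ on
$[0,\infty)$, and $\tau^\star\in J$. If $S$ is nonempty, then $\tau^\star$
is its largest element, and its only element when $\lambda_2<\lambda_3$. If
$S$ is empty, then $\tau^\star=\tau_2^\star$.
\item[(d)] If $k\geq k_0$ and $N\geq3$, then $S$ is nonempty. For each
$k\in(0,k_0)$, there is a weighted path on three nodes for which $S$ is
empty.
\end{itemize}
\end{thm}
\begin{proof}
(a) By~\eqref{eq:scale} and Lemma~\ref{lem:R}(a), $\rho_\tau$ is the minimum
of finitely many strictly decreasing functions.

(b) Apply Lemma~\ref{lem:R}(c) with $\ell=1$ and with
$\ell=\lambda_2/\lambda_i$. It shows that $\tilde\tau_i$ and $\hat\tau_i$
exist and are unique, and that $\rho_{\tau,i}-\rho_0$ is positive on
$(0,\hat\tau_i)$ and negative on $(\hat\tau_i,\infty)$. Taking the minimum
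over $i$ gives the stated range. At $\tilde\tau_i$ the rate of mode $i$ is
$\mu_i\geq\rho_0$, and $\mu_i\tilde\tau_i$ does not depend on $i$. Hence
$\hat\tau_i\geq\tilde\tau_i\geq\tilde\tau_N$. Also
$\hat\tau_2=\tilde\tau_2$, and $\hat\tau_N<\bar\tau$ by
Lemma~\ref{lem:R}(d).

(c) Call mode $i$ \emph{higher} if $\lambda_i>\lambda_2$. By
Lemma~\ref{lem:R}(a), a higher mode satisfies
\begin{equation}\label{eq:higher}
\rho_{\tau,i}=\mu_iR(\mu_i\tau)>\mu_2R(\mu_2\tau)=\rho_{\tau,2},
\quad 0\leq\tau\leq\tau_i^\star .
\end{equation}
Let $\sigma$ be the first delay in $[0,\tau_2^\star]$ at which some higher
mode $j$ meets mode $2$, in the sense that
$\rho_{\sigma,j}=\rho_{\sigma,2}$. If there is no such meeting, put
$\sigma=\tau_2^\star$ and $j=2$. In both cases
$\tau_N^\star\leq\tau_j^\star\leq\sigma\leq\tau_2^\star$,
by~\eqref{eq:higher}.

On $[0,\sigma]$, continuity gives $\rho_\tau=\rho_{\tau,2}$, which increases
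strictly. For $\tau>\sigma$, Lemma~\ref{lem:R}(b) gives
\[
\rho_\tau\leq\rho_{\tau,j}<\rho_{\sigma,j}=\rho_\sigma .
\]
Thus $\tau^\star=\sigma$ is the unique maximizer. Since
$\rho_\sigma>\rho_0$, part~(b) gives $\sigma<\hat\tau$, and so
$\sigma\in J$.

For $\sigma<\tau\leq\tau_2^\star$ we have
$\rho_\tau<\rho_\sigma<\rho_{\tau,2}$. Hence
$S\subseteq[\tau_N^\star,\sigma]$. If $\lambda_2=\lambda_3$, then $S$ is
this whole interval. If $\lambda_2<\lambda_3$, then every mode $i\geq3$ is
higher, so $S=\{\sigma\}$ if there is a meeting and $S=\emptyset$ otherwise.
If $N=2$, there is no meeting. This proves~(c).

(d) If $\lambda_2=\lambda_3$, we have just seen that $S\neq\emptyset$. So
let $m=\lambda_3/\lambda_2>1$. At $\tau=\tau_2^\star$,
\begin{equation}\label{eq:diff}
\rho_{\tau,3}-\rho_{\tau,2}
=\mu_2\big(mR(m\theta^\star)-R(\theta^\star)\big).
\end{equation}
For $k\geq k_0$ this is negative, by~\eqref{eq:k0} and
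Lemma~\ref{lem:R}(e). Hence there is a meeting, and $S\neq\emptyset$.

For $0<k<k_0$, take the three-node path with edge weights $1$ and
$\varepsilon$. Here $m\to\infty$ as $\varepsilon\to0$, so for small
$\varepsilon$ Lemma~\ref{lem:R}(e) makes~\eqref{eq:diff} positive. Then at
$\tau_2^\star$ the rate $\rho_\tau$ equals the maximum of $\rho_{\tau,2}$.
Therefore $\tau^\star=\tau_2^\star\notin S$, and (c) shows that $S$ is
empty.
\end{proof}

\begin{rem}[Relation to the original statement]\label{rem:compare}
Theorem~IV.2 of~\cite{MK} consists of (a), (b), the inclusion
$\tau^\star\in J$ with formula~\eqref{eq:taustar}, and the claim that
$\tau^\star$ is given by the set $S$. It writes the accelerating range as
$[0,\hat\tau)$, from which the point $0$ must of course be removed. Its
formula for $\tau_i^\star$ has to be read as a limit at $k=1$.

The claim about $S$ needs more care. If $\lambda_2=\lambda_3$, then
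$S=[\tau_N^\star,\tau^\star]$, and one must take the largest element. This
is the situation in the example of~\cite{MK}, whose Laplacian eigenvalues
are $0,3,3,5,5$. With this reading, (c) and (d) prove the claim for $N\geq3$
and $k\geq k_0$. For $0<k<k_0$ the claim is false in general, and (c) proves
it in every instance in which $S$ is nonempty.
\end{rem}

\section{Numerical Example}\label{sec:example}
The failure described in Theorem~\ref{thm:main}(d) can be checked by hand.
Consider the three-node path with unit weights, so that $\lambda_2=1$ and
$\lambda_3=3$. Let $\alpha=1$ and $k=1/(1+2\ee^3)\approx0.024$. Then $\nu=2$
and $\tau_2^\star=2+\ee^{-3}$. At $\tau=\tau_2^\star$ we have $b\tau=2$ and
$k\tau=\ee^{-3}$. In the variable $q=s\tau+3$, the
equations~\eqref{eq:char} for modes $2$ and $3$ become
\[
q-1+\ee^{-q}=0,\qquad q+3+3\ee^{-q}=0 .
\]
The first has the root $q=0$. It has no root with $\re q>0$, since such a
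root would satisfy $\int_0^1\ee^{-qt}\,\mathrm{d}t=1$. The second has no
root with $\re q\geq0$: the point $0$ is not a root, and elsewhere in this
half-plane $|q+3|>3\geq|3\ee^{-q}|$. Thus mode $2$ reaches its peak rate
$3/\tau_2^\star\approx1.46$ while mode $3$ is still strictly faster. The
best delay is $\tau_2^\star\approx2.05$, and the two modal rates differ
there.

\section{Conclusion}\label{sec:conclusion}
We proved the acceleration theorem of~\cite{MK} for connected undirected
graphs, with its last clause corrected, by comparing the modulus and the
real part of one rescaled characteristic root. For every positive split
factor, the best delay is the first one at which the slowest mode either
peaks or is met by a mode with a larger eigenvalue. If such a mode exists
and $k\geq1/(1+\ee^2)$, the meeting always comes first.

\begin{thebibliography}{99}
\bibitem{OFM} R.~Olfati-Saber, J.~A. Fax, and R.~M. Murray, ``Consensus and
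cooperation in networked multi-agent systems,'' \emph{Proc. IEEE}, vol.~95,
pp.~215--233, 2007.
\bibitem{SOM} D.~P. Spanos, R.~Olfati-Saber, and R.~M. Murray, ``Dynamic
consensus on mobile networks,'' in \emph{IFAC World Congress}, 2005.
\bibitem{CR} Y.~Cao and W.~Ren, ``Multi-agent consensus using both current
and outdated states with fixed and undirected interaction,'' \emph{J.
Intell. Robot. Syst.}, vol.~58, pp.~95--106, 2010.
\bibitem{MCR} Z.~Meng, Y.~Cao, and W.~Ren, ``Stability and convergence
analysis of multi-agent consensus with information reuse,'' \emph{Int. J.
Control}, vol.~83, pp.~1081--1092, 2010.
\bibitem{QS} W.~Qiao and R.~Sipahi, ``A linear time-invariant consensus
dynamics with homogeneous delays: Analytical study and synthesis of
rightmost eigenvalues,'' \emph{SIAM J. Control Optim.}, vol.~51, 2013.
\bibitem{MK18} H.~Moradian and S.~S. Kia, ``On the positive effect of delay
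on the rate of convergence of a class of linear time-delayed systems,''
arXiv:1812.04030, 2018.
\bibitem{MK} H.~Moradian and S.~S. Kia, ``A study on accelerating average
consensus algorithms using delayed feedback,'' arXiv:1912.04442, 2019.
\bibitem{Hayes} N.~D. Hayes, ``Roots of the transcendental equation
associated with a certain difference-differential equation,'' \emph{J.
London Math. Soc.}, vol.~25, pp.~226--232, 1950.
\bibitem{Corless} R.~M. Corless, G.~H. Gonnet, D.~E.~G. Hare, D.~J. Jeffrey,
and D.~E. Knuth, ``On the Lambert $W$ function,'' \emph{Adv. Comput. Math.},
vol.~5, pp.~329--359, 1996.
\bibitem{Nish} J.~Nishiguchi, ``Stability region and critical delay,''
arXiv:2109.10426, 2021.
\bibitem{SM} H.~Shinozaki and T.~Mori, ``Robust stability analysis of linear
time-delay systems by Lambert $W$ function: Some extreme point results,''
\emph{Automatica}, vol.~42, pp.~1791--1799, 2006.
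\bibitem{Nic} S.-I. Niculescu, \emph{Delay Effects on Stability: A Robust
Control Approach}. Springer, 2001.
\end{thebibliography}

\appendices
\section{Normalized rate function}
The lemma below describes the function $R$ of~\eqref{eq:R}. Parts (a)--(c)
give its shape, and part~(d) recovers the critical delay. Part~(e) is needed
only for the threshold $k_0$.

\begin{lem}[Shape of $R$]\label{lem:R}
\leavevmode
\begin{itemize}
\item[(a)] If $k<0$, then $R$ decreases strictly on $[0,\infty)$. If $k>0$,
then $R$ increases strictly on $[0,\theta^\star]$.
\end{itemize}
In the remaining statements, let $k>0$.
\begin{itemize}
\item[(b)] If $\theta^\star\leq\theta_1<\theta_2$ and $R(\theta_1)\geq0$,
then $R(\theta_2)<R(\theta_1)$.
\item[(c)] For each $\ell\in(0,1]$, the function $R-\ell$ on $(0,\infty)$
has exactly one zero. It is positive before this zero and negative after it.
\item[(d)] $R(\theta)>0$ if and only if $\theta<\bar\theta$.
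\item[(e)] If $\nu\leq1$ and $m>1$, then
$mR(m\theta^\star)<R(\theta^\star)$. If $\nu>1$ and
$m\geq(\nu+1)/(\nu-1)$, then $mR(m\theta^\star)>R(\theta^\star)$.
\end{itemize}
\end{lem}

\section{Proof of Lemma~\ref{lem:R}}
\begin{proof}
Write $r=R(\theta)$.

(a) On the interval in question $c(\theta)\leq1/\ee$, so $w$ is real
and~\eqref{eq:R} gives
\[
r-1=k(\ee^{r\theta}-1).
\]
This excludes $r=0$, so $R$ is positive on the interval by continuity. The
equation then determines $\theta$ from $r$. Thus $R$ is injective, and
being continuous, it is strictly monotone. For $\theta>0$ the sign of $r-1$
is that of $k$, which gives the direction.

For the other parts, let $k>0$, $\theta\geq\theta^\star$ and $r\geq0$.
By~\eqref{eq:R},
\[
\re w=(b-r)\theta,\qquad |w|=c(\theta)\ee^{-\re w}=k\theta\ee^{r\theta}.
\]
We claim that $c(\theta)\geq1/\ee$. Otherwise $w\in(-1,0)$, so
$k\theta\leq|w|<1$; but $c\geq1/\ee$ on $[\theta^\star,1/k]$. Hence
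$w=-u\cot u+\ii u$ for some $u\in[0,\pi)$. Evaluating $|w|$ and $|w|-\re w$
from both descriptions of $w$, we obtain
\begin{subequations}\label{eq:key}
\begin{align}
k\theta\ee^{r\theta}&=u/\sin u,\label{eq:key1}\\
\theta\,(k\ee^{r\theta}+r-b)&=u\cot(u/2)\in(0,2].\label{eq:key2}
\end{align}
\end{subequations}

(b) Suppose that $R(\theta_2)\geq R(\theta_1)\geq0$. Then~\eqref{eq:key}
holds at both points, with phases $u_1$ and $u_2$. Equation~\eqref{eq:key1}
gives $u_2>u_1$. In~\eqref{eq:key2}, the factor $k\ee^{r\theta}+r-b$ is
positive at $\theta_1$ and no smaller at $\theta_2$. Hence $u\cot(u/2)$ is
larger at $u_2$, which gives $u_2<u_1$, a contradiction.

(c) If $\theta\geq\theta^\star$ and $r\geq\ell$, then~\eqref{eq:key2} gives
$k\ee^{\ell\theta}\leq b+2/\theta^\star$. Hence $R(\theta)<\ell$ for large
$\theta$. Since $R>1$ on $(0,\theta^\star]$, the function $R-\ell$ has a
first positive zero, and this zero exceeds $\theta^\star$. By (b), $R<\ell$
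after it.

(d) A zero of $R$ exceeds $\theta^\star$, and there~\eqref{eq:key} reads
\[
k\theta=u/\sin u,\qquad b\theta=-u\cot u .
\]
These equations hold exactly when $k>1/2$, $\cos u=1-1/k$ and
$\theta=\bar\theta$. Conversely, when they hold, \eqref{eq:arc} shows that
$W_0(-c(\theta))=b\theta+\ii u$, so $R(\theta)=0$. Thus $R$ has no zero if
$k\leq1/2$, and has the single zero $\bar\theta$ otherwise. The claim
follows from $R(0)=1$ and (b).

(e) Let $\theta=m\theta^\star$. If $r<0$, then $k>1/2$ by (d), so $\nu\leq1$
and the claim is clear. So let $r\geq0$, and put
$\delta=\theta^\star(mr-R(\theta^\star))$. At $\theta^\star$ we have $w=-1$,
which gives $\theta^\star R(\theta^\star)=1+\nu$ and
$k\theta^\star\ee^{1+\nu}=1$. Hence $r\theta=1+\nu+\delta$,
and~\eqref{eq:key} becomes
\[
m\ee^\delta=\frac{u}{\sin u},\qquad
m(\ee^\delta-\nu)+1+\nu+\delta=u\cot\frac u2 .
\]
Suppose that $\nu\leq1$ and $\delta\geq0$. The first equation gives $u>0$,
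and the second gives $u\cot(u/2)\geq(1-\nu)+(1+\nu)=2$, which is impossible.
Suppose instead that $\nu>1$, $m\geq(\nu+1)/(\nu-1)$ and $\delta\leq0$. The
second equation gives $u\cot(u/2)\leq m(1-\nu)+1+\nu\leq0$, which is also
impossible.
\end{proof}

\end{document}
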